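\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\balpha}{\boldsymbol\alpha}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\mF}{\mathrm{F}}
\newcommand{\mA}{\mathrm{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}

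\title{\LARGE\bf Super-polynomial convergence of the moment-SoS hierarchy for exit location without Positivstellensätze}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Schlosser and Tacchi proved that a moment-sum-of-squares hierarchy for the exit location of a diffusion from the unit ball converges faster than any inverse power of its level. Their proof combines two effective Positivstellensätze, one on the ball and one on the sphere. We give a short proof that uses no Positivstellensatz. The boundary condition is met exactly, so nothing has to be certified on the sphere, and the certificate on the ball comes from completing a square. The argument also covers the original hierarchy of Henrion, Junca and Velasco. Combined with classical analytic regularity, it gives an exponential rate.
\end{abstract}

\section{Introduction}

The moment-sum-of-squares (SoS) hierarchy approximates infinite dimensional linear programs with polynomial data by semidefinite programs (SDPs). Henrion, Junca and Velasco \cite{HJV} applied it to the expected value of a polynomial at the point where a diffusion leaves a domain. Schlosser, Tacchi and Lazarev \cite{STL} obtained a polynomial convergence rate for this problem. For the unit ball, and with a trigonometric form of the boundary constraint, Schlosser and Tacchi \cite[Theorem 12]{ST} showed that the error at level $\ell$ is $\cO(\ell^{-s})$ for every $s \geq 0$.

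The proof in \cite{ST} is the only one we know of. It rests on Slot's effective Positivstellensatz on the ball \cite{Slot}, including the growth of its constant with the degree, and on the trigonometric Positivstellensatz of Bach and Rudi \cite{BR}, transferred to the sphere. We prove the same theorem (Theorem \ref{thm:main}) with two elementary lemmas in their place. Lemma \ref{lem:boundary} provides polynomial approximations with exact boundary values. Lemma \ref{lem:ball} writes down a certificate for polynomials that are very close to a positive constant. The remaining inputs are the classical ones that \cite{ST} also needs: the basic theory of the Dirichlet problem and polynomial approximation of smooth functions.

Several of the ideas we use are due to others. The perturbation by the solution of a Poisson problem and the use of the maximum principle are taken from \cite{STL,ST}. Building boundary values into trial functions through a factor that vanishes on the boundary is a classical device \cite{KK}. Lemma \ref{lem:ball} starts from the diagonal case of the addition formula for spherical harmonics, whose counterpart on the ball is the generalized Pell equation of Lasserre and Xu \cite[Theorem 4.1]{LX}; see \cite{Ble} for related estimates on the sphere. On the hypercube, analogs of that lemma were used for convergence rates by de Klerk and Vera \cite{dKV} and by Gribling, de Klerk and Vera \cite[Corollary 9]{GdKV}. Closest in method is the work of Henrion, Ibrahim and Magron \cite{HIM} on turning floating-point solutions into exact certificates. They use partitions of unity to repair a residual by a constant, and absorb that constant along a recession direction. Our observation is that a repair of this kind, applied to an approximation error, loses only a power of $\ell$, and that this suffices for the theorem of \cite{ST}.

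\section{Notation}

We write $\R[\vx]$ for the real polynomials in $\vx = (x_1,\ldots,x_n)$ and $\R_d[\vx]$ for those of degree at most $d$. With $b(\vx) := 1-\|\vx\|_2^2$, the closed unit ball is $\bB = \{b \geq 0\}$ and the unit sphere is $\bS = \{b=0\}$. Functions in $C^\infty(\bB)$ are smooth up to the boundary. We set $\|h\|_\infty := \max_{\bB}|h|$ and $\|h\|_{C^2} := \max_{|\balpha|\leq 2}\|\partial^{\balpha}h\|_\infty$. A sequence, defined for all large $\ell$, is called \emph{negligible} if it is $\cO(\ell^{-s})$ for every $s \geq 0$. This property is preserved by sums, by shifts of the index, and by multiplication with polynomially bounded sequences.

\section{Preliminaries}

\subsection{Sum-of-squares cones}

\begin{dfn}
For $\ell \geq 1$, the truncated quadratic module $\cQ_\ell(b)$ is the convex cone of all finite sums
\begin{equation*}
    \sum_j P_j^2 + b\sum_j R_j^2 \qquad \text{with } P_j \in \R_\ell[\vx],\ R_j \in \R_{\ell-1}[\vx].
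\end{equation*}
The cone $\Sigma_\ell^\cT$ consists of all finite sums $\sum_j |f_j|^2$, where the $f_j$ are trigonometric polynomials on $[0,1]^{n-1}$ with frequencies in $\{-\ell,\ldots,\ell\}^{n-1}$.
\end{dfn}

Elements of $\cQ_\ell(b)$ are non-negative on $\bB$. About $\Sigma_\ell^\cT$ we only need to know that it contains $0$ and that its elements are non-negative.

\subsection{Polynomial approximation with exact boundary values}

We use Jackson's theorem in the following form, see for instance \cite{BBL}. The standard proof is recalled in the Appendix.

\begin{thm}[Jackson]\label{thm:Jackson}
For every $w \in C^\infty(\bB)$ there are $w_d \in \R_d[\vx]$ such that $\|w-w_d\|_{C^2}$ is negligible as $d \to \infty$.
\end{thm}

Dividing by $b$, as in Hadamard's lemma, lets us keep polynomial boundary values.

\begin{lem}\label{lem:boundary}
Let $h \in C^\infty(\bB)$ agree on $\bS$ with a polynomial $g$. Then, for large $d$, there are $h_d \in \R_d[\vx]$ such that $b$ divides $h_d-g$ and $\|h-h_d\|_{C^2}$ is negligible.
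\end{lem}

\begin{proof}
The function $w := (h-g)/b$ is smooth in the open ball. For $0<\|\vx\|_2<1$ put $\vy := \vx/\|\vx\|_2$. Since $h-g$ vanishes at $\vy$, integration along the segment from $\vx$ to $\vy$ gives
\begin{equation}\label{eq:division}
    w(\vx) = -\frac{1}{1+\|\vx\|_2}\int_0^1 \vy^\top \nabla(h-g)\big((1-t)\vx+t\vy\big)\,dt.
\end{equation}
The right-hand side is smooth on $\bB\setminus\{0\}$, so $w \in C^\infty(\bB)$. Take $h_d := g+b\,w_{d-2}$ with $w_{d-2}$ from Theorem \ref{thm:Jackson}. Then $h-h_d = b\,(w-w_{d-2})$ has negligible $C^2$ norm.
\end{proof}

\section{Exit location estimation}

The problem of \cite{HJV,ST} concerns a diffusion
\begin{equation*}
    dX_t = \vf_0(X_t)\,dt+\mF(X_t)\,dW_t, \qquad X_0 = \vx_0 \in \bB,
\end{equation*}
driven by a Brownian motion $W_t$. One wants to compute $\mathbb{E}(g(X_\tau))$, where $\tau$ is the first hitting time of $\bS$. The hypotheses are those of \cite{ST}.

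\begin{asm}\label{asm}
The function $g$ and the entries of $\vf_0$ and $\mF$ are polynomials, and $\mF\mF^\top$ is positive definite at every point of $\bB$.
\end{asm}

The process enters only through an operator
\begin{equation}\label{eq:L}
    \cL v = -\sum_{i,j=1}^n a_{ij}\frac{\partial^2 v}{\partial x_i\partial x_j}+\sum_{i=1}^n \beta_i\frac{\partial v}{\partial x_i}
\end{equation}
with polynomial coefficients, where $\mA = (a_{ij})$ is symmetric and positive definite on $\bB$. For such operators we have the following textbook facts.

\begin{thm}[{\cite[Theorems 3.1, 6.14 and 6.19]{GT}}]\label{thm:elliptic}\leavevmode
\begin{enumerate}
    \item[(a)] If $h \in C^2(\bB)$ satisfies $\cL h \leq 0$ on $\bB$ and $h \leq 0$ on $\bS$, then $h \leq 0$ on $\bB$.
    \item[(b)] For $f,g \in \R[\vx]$ there is a unique $h \in C^\infty(\bB)$ with $\cL h = f$ on $\bB$ and $h = g$ on $\bS$.
\end{enumerate}
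\end{thm}

By part (b) we can define $v^\star,u \in C^\infty(\bB)$ through
\begin{equation}\label{eq:PDE}
\begin{aligned}
    \cL v^\star &= 0 &&\text{on } \bB, &\qquad v^\star &= g &&\text{on } \bS,\\
    \cL u &= -1 &&\text{on } \bB, & u &= 0 &&\text{on } \bS.
\end{aligned}
\end{equation}

\begin{rem}
For $\mA = \frac12\mF\mF^\top$ and $\bbeta = -\vf_0$, the operator $-\cL$ is the generator of $X_t$, and Dynkin's formula \cite{Oks} gives $v^\star(\vx_0) = \mathbb{E}(g(X_\tau))$. In \cite{ST} the operator is written with $\mA = \mF\mF^\top$ and $\bbeta = \vf_0$, and $v^\star$ enters the proof as the solution of \eqref{eq:PDE}. Our argument applies to every operator \eqref{eq:L}, so it covers both conventions.
\end{rem}

\section{A positivity certificate on the ball}

The next lemma is the only place where we construct sums of squares.

\begin{lem}\label{lem:ball}
Let $\ell \geq 1$, $r \in \R_\ell[\vx]$ and $\varepsilon \geq (\ell+1)^{n+1}\|r\|_\infty$. Then $\varepsilon-r \in \cQ_\ell(b)$.
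\end{lem}

\begin{proof}
The case $r=0$ is clear, so by scaling we may assume $\|r\|_\infty = 1$. Equip the unit sphere $\widehat{\bS} := \{(\vx,t) \in \R^{n+1} : t^2 = b(\vx)\}$ with its uniform probability measure. Let $V \subset L^2(\widehat{\bS})$ consist of the restrictions of real polynomials in $(\vx,t)$ of degree at most $\ell$, and let $Y_1,\ldots,Y_N$ be an orthonormal basis of $V$. Counting monomials gives $1 \leq N \leq (\ell+1)^{n+1} \leq \varepsilon$.

Two orthonormal bases of $V$ differ by an orthogonal matrix, so they give the same function $\sum_j Y_j^2$. Rotations of $\widehat{\bS}$ map orthonormal bases of $V$ to orthonormal bases of $V$, so this function is constant. Integrating it shows that $\sum_j Y_j^2 = N$.

Regard $r$ as an element of $V$ and write $r = \sum_j c_jY_j$. Then $\sum_j c_j^2 = \|r\|_{L^2}^2 \leq 1$, and on $\widehat{\bS}$ we have
\begin{equation}\label{eq:square}
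    \sum_{j=1}^N (Y_j-c_j)^2 = 2(\kappa-r), \qquad \text{where } \kappa := \frac12\Big(N+\sum_{j=1}^N c_j^2\Big) \leq \varepsilon.
\end{equation}
Replacing $t^2$ by $b(\vx)$, we can write $Y_j-c_j = P_j(\vx)+tR_j(\vx)$ on $\widehat{\bS}$, with $P_j \in \R_\ell[\vx]$ and $R_j \in \R_{\ell-1}[\vx]$. For $\vx \in \bB$, average \eqref{eq:square} over $t = \pm\sqrt{b(\vx)}$. The mixed terms cancel, and we obtain
\begin{equation*}
    \varepsilon-r = (\varepsilon-\kappa)+\frac12\sum_{j=1}^N \big(P_j^2+b\,R_j^2\big).
\end{equation*}
This holds on $\bB$, hence as an identity of polynomials, and the right-hand side lies in $\cQ_\ell(b)$.
\end{proof}

\section{SDP formulation and convergence rate}

Let $\bpsi:[0,1]^{n-1} \to \bS$ be the spherical coordinate map of \cite[Appendix]{ST}. We only use that its image is $\bS$. Level $\ell$ of the hierarchy of \cite{ST} is the SDP
\begin{equation}\label{eq:SDP}
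\begin{aligned}
    v^\star_{\cT\ell}(\vx_0) := \sup_{v \in \R_{2\ell}[\vx]} \quad & v(\vx_0)\\
    \text{s.t.} \quad & -\cL v \in \cQ_\ell(b),\\
    & (g-v)\circ\bpsi \in \Sigma_\ell^\cT.
\end{aligned}
\end{equation}
We construct a nearly optimal feasible point in two steps:
\begin{enumerate}
    \item Approximate $v^\star$ and $u$ by polynomials with the same boundary values.
    \item Add a small multiple of the second polynomial to the first, so that Lemma \ref{lem:ball} applies.
\end{enumerate}

\begin{thm}[{\cite[Theorem 12]{ST}}]\label{thm:main}
Suppose that Assumption \ref{asm} is satisfied and let $s \geq 0$. Then, uniformly in $\vx_0 \in \bB$,
\begin{equation*}
    0 \leq v^\star(\vx_0)-v^\star_{\cT\ell}(\vx_0) \in \cO(\ell^{-s}) \qquad \text{as } \ell \to \infty.
\end{equation*}
\end{thm}

\begin{proof}
If $v$ is feasible for \eqref{eq:SDP}, then $\cL(v-v^\star) \leq 0$ on $\bB$ and $v-v^\star \leq 0$ on $\bS$. Theorem \ref{thm:elliptic}(a) gives $v \leq v^\star$ on $\bB$, which proves the first inequality.

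For the rate, let $m$ be the largest degree of a coefficient of $\cL$. For large $\ell$, Lemma \ref{lem:boundary} provides $p_\ell,q_\ell \in \R_{\ell-m}[\vx]$ such that $b$ divides $p_\ell-g$ and $q_\ell$, and such that $\|v^\star-p_\ell\|_{C^2}$ and $\|u-q_\ell\|_{C^2}$ are negligible. By \eqref{eq:PDE}, and because the coefficients of $\cL$ are bounded on $\bB$, the sequences
\begin{equation*}
    \delta_\ell := \|\cL p_\ell\|_\infty+\|\cL q_\ell+1\|_\infty
    \qquad \text{and} \qquad
    \varepsilon_\ell := (\ell+1)^{n+1}\delta_\ell
\end{equation*}
are negligible as well. Let $\ell$ be so large that $\varepsilon_\ell \leq 1$, and set $v_\ell := p_\ell+\varepsilon_\ell q_\ell$. Then
\begin{equation*}
    -\cL v_\ell = \varepsilon_\ell-r_\ell
    \qquad \text{with} \qquad
    r_\ell := \cL p_\ell+\varepsilon_\ell(\cL q_\ell+1) \in \R_\ell[\vx].
\end{equation*}
Since $\|r_\ell\|_\infty \leq \delta_\ell$, Lemma \ref{lem:ball} yields $-\cL v_\ell \in \cQ_\ell(b)$. Since $b$ divides $g-v_\ell$, we also have $(g-v_\ell)\circ\bpsi = 0 \in \Sigma_\ell^\cT$. Hence $v_\ell$ is feasible for \eqref{eq:SDP}, and
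\begin{equation*}
    v^\star(\vx_0)-v^\star_{\cT\ell}(\vx_0) \leq v^\star(\vx_0)-v_\ell(\vx_0) \leq \|v^\star-p_\ell\|_\infty+\varepsilon_\ell\|q_\ell\|_\infty.
\end{equation*}
The right-hand side does not depend on $\vx_0$, and it is negligible because $\|q_\ell\|_\infty \to \|u\|_\infty$.
\end{proof}

\begin{rem}
Lemma \ref{lem:ball} is far weaker than a Positivstellensatz, since it only certifies polynomials within relative distance $(\ell+1)^{-n-1}$ of a constant. In \cite{ST} the perturbation has the same order as the approximation error. One then knows that the ratio of the maximum to the minimum of $-\cL v$ is bounded, and a Positivstellensatz is invoked to certify such a polynomial. We take the perturbation larger by the factor $(\ell+1)^{n+1}$. This makes $-\cL v_\ell$ almost constant and does not affect a super-polynomial rate.
\end{rem}

\begin{rem}\label{rem:original}
The hierarchy of \cite{HJV} has the boundary constraint $g-v = \sigma_0+b\sigma_1-b\sigma_2$, with sums of squares $\sigma_i$ and all three terms of degree at most $2\ell$. Theorem \ref{thm:main} holds for it too. Indeed, this constraint implies $v \leq g$ on $\bS$. Moreover $v_\ell$ satisfies it, because for some $z \in \R_{\ell-2}[\vx]$ we have
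\begin{equation*}
    g-v_\ell = bz = \tfrac14 b\,(z+1)^2-\tfrac14 b\,(z-1)^2.
\end{equation*}
\end{rem}

The proof of Theorem \ref{thm:main} used only that $v^\star$ and $u$ are smooth. They are in fact analytic, which gives a stronger conclusion at the price of three further classical results:
\begin{enumerate}
    \item[(i)] The solution in Theorem \ref{thm:elliptic}(b) extends to a real analytic function on a neighborhood of $\bB$, because the coefficients, the data and the boundary are analytic \cite{MN}.
    \item[(ii)] If $w$ is real analytic on a neighborhood of $\bB$, then there are $\theta \in (0,1)$ and $w_d \in \R_d[\vx]$ with $\|w-w_d\|_\infty \in \cO(\theta^d)$, see \cite{BG} and \cite[Section 5]{Lev}.
    \item[(iii)] Every $p \in \R_d[\vx]$ satisfies the Markov inequality $\|\partial p/\partial x_i\|_\infty \leq d^2\|p\|_\infty$ on the ball \cite{Kel}.
\end{enumerate}

\begin{cor}\label{cor:exp}
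Suppose that Assumption \ref{asm} is satisfied. Then there is $\rho \in (0,1)$ such that $v^\star(\vx_0)-v^\star_{\cT\ell}(\vx_0) \in \cO(\rho^\ell)$, uniformly in $\vx_0 \in \bB$. The same is true for the hierarchy in Remark \ref{rem:original}.
\end{cor}

\begin{proof}
Let $w$ be $(v^\star-g)/b$ or $u/b$. By (i) it is analytic in the open ball, and \eqref{eq:division} continues it analytically across $\bS$. Take $w_d$ from (ii). By (iii) we have $\|w_{d+1}-w_d\|_{C^2} \in \cO(d^4\theta^d)$, and summing the tail gives $\|w-w_d\|_{C^2} \in \cO(d^4\theta^d)$. Use these $w_d$ in Lemma \ref{lem:boundary}. In the proof of Theorem \ref{thm:main} we then have $\delta_\ell \in \cO(\ell^4\theta^\ell)$, and the final bound is $\cO(\ell^{n+5}\theta^\ell)$. Any $\rho \in (\theta,1)$ will do.
\end{proof}

\section{Conclusion}

The super-polynomial rate of \cite{ST} needs no Positivstellensatz. The optimal function $v^\star$ is smooth and satisfies both constraints with equality. It therefore has polynomial approximations that satisfy the boundary constraint exactly and leave a negligible residual in the ball. Completing a square absorbs this residual at a cost that is polynomial in the level.

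The constants in our bounds, including $\rho$, depend on $n$, $\cL$ and $g$, and we have not made them explicit. The argument does not apply as it stands to problems whose optimal solution leaves a constraint slack on part of the domain. Lemma \ref{lem:ball} also relies on the symmetry of the ball, and it would be interesting to have an equally direct certificate on other smooth semialgebraic domains.

\section*{Appendix}

\begin{proof}[Proof of Theorem \ref{thm:Jackson}]
Extend $w$ to a smooth function on $\R^n$ \cite{See}. The function $w(\cos\phi_1,\ldots,\cos\phi_n)$ is smooth, and it is even and $2\pi$-periodic in each variable. It thus equals its cosine series, and integration by parts shows that the coefficients satisfy $c_{\balpha} \in \cO(|\balpha|^{-k})$ for every $k$. In terms of the Chebyshev polynomials, given by $T_j(\cos\phi) = \cos(j\phi)$, this reads
\begin{equation*}
    w(\vx) = \sum_{\balpha \in \N^n} c_{\balpha}\,T_{\alpha_1}(x_1)\cdots T_{\alpha_n}(x_n) \qquad \text{on } [-1,1]^n \supset \bB.
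\end{equation*}
On $[-1,1]$ we have $|T_j| \leq 1$, $|T_j'| \leq j^2$ and $|T_j''| \leq j^4$. Hence the partial sum $w_d$ over $|\balpha| \leq d$ satisfies $\|w-w_d\|_{C^2} \leq \sum_{|\balpha|>d}|c_{\balpha}|\,|\balpha|^4$, which is negligible.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BR} F.~Bach and A.~Rudi. Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials. \emph{SIAM J. Optim.}, 33(3):2137--2159, 2023.

\bibitem{BBL} T.~Bagby, L.~Bos, and N.~Levenberg. Multivariate simultaneous approximation. \emph{Constr. Approx.}, 18(4):569--577, 2002.

\bibitem{BG} M.~S. Baouendi and C.~Goulaouic. Approximation polynomiale de fonctions $C^\infty$ et analytiques. \emph{Ann. Inst. Fourier}, 21(4):149--173, 1971.

\bibitem{Ble} G.~Blekherman. Convexity properties of the cone of nonnegative polynomials. arXiv:math/0211176, 2002.

\bibitem{dKV} E.~de Klerk and J.~Vera Lizcano. The link between $1$-norm approximation and effective Positivstellensätze for the hypercube. arXiv:2404.04190, 2024.

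\bibitem{GT} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, second edition, 1983.

\bibitem{GdKV} S.~Gribling, E.~de Klerk, and J.~Vera. Revisiting the convergence rate of the Lasserre hierarchy for polynomial optimization over the hypercube. arXiv:2505.00544, 2025.

\bibitem{HIM} D.~Henrion, A.~Ibrahim, and V.~Magron. Exact certification for conic optimization over quadratic modules: partitions of unity and recession directions. arXiv:2611.06315, 2026.

\bibitem{HJV} D.~Henrion, M.~Junca, and M.~Velasco. Moment-SOS hierarchy and exit location of stochastic processes. Preprint hal-03110452, 2023. See also arXiv:2101.06009.

\bibitem{KK} L.~V. Kantorovich and V.~I. Krylov. \emph{Approximate Methods of Higher Analysis}. Noordhoff, 1958.

\bibitem{Kel} O.~D. Kellogg. On bounded polynomials in several variables. \emph{Math. Z.}, 27:55--64, 1928.

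\bibitem{LX} J.~B. Lasserre and Y.~Xu. A generalized Pell's equation for a class of multivariate orthogonal polynomials. arXiv:2307.10668, 2023.

\bibitem{Lev} N.~Levenberg. Approximation in $\mathbb{C}^N$. \emph{Surv. Approx. Theory}, 2:92--140, 2006.

\bibitem{MN} C.~B. Morrey, Jr. and L.~Nirenberg. On the analyticity of the solutions of linear elliptic systems of partial differential equations. \emph{Comm. Pure Appl. Math.}, 10:271--290, 1957.

\bibitem{Oks} B.~{\O}ksendal. \emph{Stochastic Differential Equations}. Springer, sixth edition, 2003.

\bibitem{ST} C.~Schlosser and M.~Tacchi. Specialized effective Positivstellensätze for improved convergence rates of the moment-SOS hierarchy. arXiv:2403.05934, 2024.

\bibitem{STL} C.~Schlosser, M.~Tacchi, and A.~Lazarev. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436, 2024.

\bibitem{See} R.~T. Seeley. Extension of $C^\infty$ functions defined in a half space. \emph{Proc. Amer. Math. Soc.}, 15:625--626, 1964.

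\bibitem{Slot} L.~Slot. Sum-of-squares hierarchies for polynomial optimization and the Christoffel--Darboux kernel. \emph{SIAM J. Optim.}, 32(4):2612--2635, 2022.

\end{thebibliography}

\end{document}
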